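# The Shapley Value of the Likelihood Ratio Is the Optimum Sensor Anomaly Localizer

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fang and Blum recently analyzed attack localization by the Shapley value of optimum log-likelihood ratio classifiers $v(S)$, for independent sensors and for two dependent sensors. We show that the optimum localizer is itself a Shapley value, once each output $v(S)$ is replaced by $1-e^{-v(S)}$. For any number $N$ of sensors, any dependence among them, and an unknown attacked set, its sign minimizes the probability of error and its ordering of the sensors maximizes the expected area under the ROC curve. This holds for a class we call conditional attacks. The class includes jamming, independent replay, a family of additive Gaussian attacks, the attacks that best conceal their location, and the uniform average over all memoryless attacks on quantized sensors. No other weights or output scale give an optimum test, and the logarithmic scale can be worse by a factor proportional to $N$. We also determine what the exponential cost buys. Against jamming, $2^m$ classifier evaluations always come within a factor $N/m$ of the optimum error, and no adaptive procedure with that budget can guarantee a factor below $N/(2m+6)$.

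**Index Terms**—Shapley value, anomaly localization, dependent observations, Bayes-optimum test, query complexity.

## I. Introduction

A monitoring system that has detected a cyber attack must still decide which sensors to stop trusting. Statistical dependence makes this difficult. It can expose a forged reading that looks plausible alone, but it also lets that reading cast suspicion on its honest neighbors. The Shapley value [5] was proposed for this task in [3], [4], and Fang and Blum [1] began its analysis with optimum classifiers.

Let $\mathcal N=\{1,\dots,N\}$, $N\ge2$, index the observations $x=(x_1,\dots,x_N)$. Let $f_0$ be their joint probability density function (pdf) when no sensor is attacked, and $f_1$ their joint pdf when all are attacked. The optimum classifier for a subset $S$, and the resulting Shapley value of sensor $i$, are

$$v(S)=\ln\frac{f_1(x_S)}{f_0(x_S)},\qquad \phi_i=\sum_{S\subseteq\mathcal N\setminus i}w_S\,\bigl(v(S\cup i)-v(S)\bigr),\tag{1}$$

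where

$$w_S=\frac{|S|!\,(N-|S|-1)!}{N!}=\int_0^1t^{|S|}(1-t)^{N-1-|S|}\,dt.\tag{2}$$

In [1], thresholding $\phi_i$ is compared with thresholding the single term $v(i)$. The two tests coincide for independent observations and differ in several two-sensor models. Three questions remain. What is the optimum test for one sensor when the others depend on it and may also be attacked? Is the Shapley value related to that test? Is anything gained by evaluating $2^N$ classifiers?

We answer these questions by keeping the classifiers and the weights, and changing only the output scale. Define

$$g(S)=e^{-v(S)}=\frac{f_0(x_S)}{f_1(x_S)},\qquad \psi_i=\sum_{S\subseteq\mathcal N\setminus i}w_S\,\bigl(g(S)-g(S\cup i)\bigr).\tag{3}$$

Thus $\psi_i$ is the Shapley value of $1-e^{-v}$.

We first prove that $\psi_i>0$ is exactly the optimum test against conditional attacks, and that sorting by $\psi_i$ gives the optimum ranking. Conversely, optimality forces both the Shapley weights and this scale. We then show that an attacker who minimizes the information leaked about its location always arrives at a conditional attack, and we extend the guarantees to unknown attacks and to independent additive attacks. Finally, we determine the worst-case trade-off between error and number of classifiers, from $v(i)$ to the full sum, up to a constant factor.

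## II. Literature Review

### A. Shapley Value in Sensor Anomaly Localization

Shapley values are widely used to explain model outputs, notably in SHAP [6], and the result depends on the game to which they are applied [7]. They are used to locate faulty sensors in [3], [4] and to decompose the Mahalanobis distance in [8]. A recent study of water-system data found SHAP rankings to be weak evidence of the attacked component [9]. We know of no earlier proof that a Shapley test minimizes localization error for dependent sensors.

### B. Statistical Analysis of the Shapley Test

The closest works are [1] and its predecessor [2]. The latter uses $v(S)=-\ln f_0(x_S)$ and observes numerically that a strong attack on one sensor can make the Shapley test accuse another.

One claim in [1] needs correction. Its Theorem III.6 considers two Gaussian sensors with variance $\sigma^2$ and correlation $\rho$, and a constant attack $A$ on the first. It states that $\phi_1$ is inferior to $v(1)$ for $\rho$ near $-1$. However, $\phi_1$ is an affine function of $(2-\rho^2)x_1-\rho x_2$, so its minimum error is

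$$\Phi\!\left(-\frac{|A|}{2\sigma}\,\frac{2-\rho^2}{\sqrt{(1-\rho^2)(4-3\rho^2)}}\right),$$

where $\Phi$ is the standard Gaussian distribution function. This is even in $\rho$. For $\rho\ne0$ it is below the error $\Phi(-|A|/2\sigma)$ of $v(1)$. The proof in [1] treats a coefficient proportional to $\rho$ as positive. None of our results relies on that theorem.

### C. Related Statistical Ideas

Averaging over the unknown set of outliers goes back to Box and Tiao [10]. The integral in (2) underlies Owen's multilinear extension [11], and Hu [12] interprets the Shapley weights through a prior on models. The pairwise argument we use for rankings is due to Dembczyński, Kotłowski and Hüllermeier [13].

We also use the Gaussian scaling of Zellner's $g$-prior [14], the product form of maximum-entropy distributions [15], the independence properties of Dirichlet laws [16], and a Schwarz-type expansion [17]. Our lower bound uses Shamir's polynomial construction [18] and the counting familiar from information-set decoding [19].

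## III. Analytical Results

### A. The Optimum Test

We use the following assumptions. Probability mass functions (pmfs) may replace pdfs throughout.

1. Each $x_j$ may be a scalar, a vector, or a block of samples. The pdf $f_0$ is arbitrary and $f_1>0$. We set $g(\emptyset)=1$ and write $E_1$ for expectation under $f_1$.

2. The set $T$ of clean (unattacked) sensors is unknown. An *attack mechanism* is a family of pdfs $p_T(x)$ whose marginals satisfy $p_T(x_T)=f_0(x_T)$, with $f_1=p_\emptyset$. It is *conditional* if
$$p_T(x)=f_0(x_T)\,f_1(x_{T^c}\mid x_T).\tag{4}$$

3. When sensor $i$ is tested, it is attacked with probability $1/2$. Independently, the set $R=T\setminus i$ of other clean sensors has size uniform on $\{0,\dots,N-1\}$ and is uniform given its size. Thus $\Pr(R=S)=w_S$.

By (2), $R$ can be generated by drawing $t$ uniformly from $[0,1]$ and leaving each other sensor clean independently with probability $t$. We write $P_{e,\psi}$ for the error of the test $\psi_i>0$, and $P_{e,\phi}$ and $P_{e,v}$ for the errors of $\phi_i$ and $v(i)$ with optimized thresholds.

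Two families of conditional attacks are immediate.

*Replacement attacks.* If $f_1$ is a product, (4) says that each attacked reading is replaced by an independent draw. This describes jamming and independent replay, for any $f_0$.

*Additive Gaussian attacks.* Let $f_0$ be Gaussian with mean zero and covariance $\Sigma$. Let $f_1$ be Gaussian with mean $\mu$ and covariance $(1+\gamma)\Sigma$, where $\gamma\ge0$. For $A=T^c$, (4) adds to $x_A$ an independent Gaussian vector with

$$\text{mean }\ \mu_A-\Sigma_{AT}\Sigma_{TT}^{-1}\mu_T,\qquad\text{covariance }\ \gamma\,(\Sigma_{AA}-\Sigma_{AT}\Sigma_{TT}^{-1}\Sigma_{TA}).$$

The case $\gamma=0$ gives constant attacks. The $N$ single-sensor biases $(\Sigma^{-1}\mu)_j/(\Sigma^{-1})_{jj}$ can be prescribed freely through $\mu$.

We also allow an arbitrary prior $\pi$ on $T$. Let $\psi_i^\pi$ be (3) with $g(S)$ replaced by $(N+1)\binom N{|S|}\pi(S)g(S)$. This only adds a bias to each classifier. If $|T|$ is uniform and $T$ is uniform given its size, then $\psi^\pi=\psi$.

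The *balanced error* of a set $D$ declared to be attacked is

$$\ell(D,T)=\frac{|D\cap T|}{|T|}+\frac{|T^c\setminus D|}{|T^c|},\qquad 0/0=0.$$

The area under the ROC curve (AUC) of an ordering of the sensors is the fraction of (attacked, clean) pairs in which the attacked sensor comes first. We set it to zero if there is no such pair.

**Theorem III.1.** *Let the attack be conditional, with any $N$, $f_0$ and $f_1$.*

1. *Among all tests for sensor $i$, declaring an attack when $\psi_i>0$ minimizes the probability of error, and*
$$P_{e,\psi}=\tfrac12-\tfrac14E_1|\psi_i|.$$
2. *For every prior $\pi$, the set $\{i:\psi_i^\pi>0\}$ minimizes the expected balanced error among all localization rules.*
3. *For every prior $\pi$, sorting by decreasing $\psi_i^\pi$ maximizes the expected AUC among all ordering rules.*

*Proof.* Equation (4) is equivalent to

$$p_T(x)=f_1(x)\,g(T).\tag{5}$$

The pdfs of $x$ given that $i$ is attacked and given that it is clean are $h_1=\sum_Sw_Sp_S$ and $h_0=\sum_Sw_Sp_{S\cup i}$, with sums over $S\subseteq\mathcal N\setminus i$. By (5), $h_1-h_0=f_1\psi_i$. A test that declares an attack with probability $\delta(x)$ therefore has error

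$$\frac12\int(1-\delta)h_1+\frac12\int\delta h_0=\frac12-\frac12E_1[\delta\psi_i].\tag{6}$$

This is minimized exactly when, almost everywhere, $\delta=1$ on $\{\psi_i>0\}$ and $\delta=0$ on $\{\psi_i<0\}$. Since $E_1\psi_i=0$, the positive part of $\psi_i$ has mean $E_1|\psi_i|/2$. This proves part 1.

Put $\beta_i(T)=1/|T^c|$ for $i\notin T$ and $\beta_i(T)=-1/|T|$ for $i\in T$. The coefficient of $g(T)$ in (3) is $w_T$ in the first case and $-w_{T\setminus i}$ in the second. In both cases it equals $\beta_i(T)/\binom N{|T|}$. Hence

$$f_1(x)\,\psi_i^\pi=(N+1)\sum_T\pi(T)\,p_T(x)\,\beta_i(T).\tag{7}$$

Since $\ell(D,T)=\mathbf 1\{T\ne\mathcal N\}-\sum_{i\in D}\beta_i(T)$, the expected balanced error is

$$1-\pi(\mathcal N)-\frac1{N+1}E_1\sum_{i\in D(x)}\psi_i^\pi .$$

This proves part 2.

The AUC is a sum over pairs of sensors. The difference $\beta_i(T)-\beta_j(T)$ is $N/(|T||T^c|)$ if $i$ is attacked and $j$ is clean. It is the negative of this in the reverse case, and zero otherwise. Placing $i$ before $j$ instead of after it thus changes their contribution by $(\beta_i(T)-\beta_j(T))/N$. By (7), the posterior mean of this change has the sign of $\psi_i^\pi-\psi_j^\pi$. Sorting makes the best choice for all pairs at once. ∎

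If $f_0$ and $f_1$ are both products, then $\psi_i=(1-e^{-v(i)})\sum_Sw_Sg(S)$. The optimum test then reduces to $v(i)>0$, in agreement with [1].

Only one classifier has to be learned, because $g(S)=E_1[g(\mathcal N)\mid x_S]$. Thus $-\psi_i$ is the conditional SHAP value of the single function $f_0/f_1$, with attacked data as the background distribution. Errors in that function are not amplified by the $2^N$ terms.

**Corollary III.2.** *Under a conditional attack, let $\hat g(x)$ approximate $g(\mathcal N)$, and form $\hat\psi_i$ from $E_1[\hat g\mid x_S]$ as in (3). The test $\hat\psi_i>0$ has error at most $P_{e,\psi}+E_1|\hat g-g(\mathcal N)|$.*

*Proof.* Wherever the two tests disagree, $|\psi_i|\le|\hat\psi_i-\psi_i|$. By (6), the excess error is at most $\frac12E_1|\hat\psi_i-\psi_i|$. Conditional expectation contracts the $L^1$ norm, and the absolute values of the coefficients in (3) sum to 2. ∎

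### B. Other Weights and Output Scales

The next theorem covers all other weightings of the classifiers and all other continuous output scales, including log-odds and probabilities.

**Theorem III.3.** *Fix $N\ge2$, a sensor $i$, and continuous functions $F_S:\mathbb R\to\mathbb R$. Suppose that in every replacement model with strictly positive pmfs on $\{0,1,2\}^N$, some threshold $\tau$ makes the test*

$$\sum_{S\ne\emptyset}F_S(v(S))>\tau$$

*optimum for sensor $i$. Then this statistic equals $a\psi_i+b$ for constants $a>0$ and $b$.*

*Proof.* For $z=(z_S)_{S\ne\emptyset}$ with positive entries, define

$$L(z)=\frac1N+\sum_{S\neq\emptyset}c_Sz_S,\qquad G(z)=\sum_{S\ne\emptyset}G_S(z_S),$$

where $c_S$ is the coefficient of $g(S)$ in (3) and $G_S(y)=F_S(-\ln y)$. At $z_S=g(S)$, these are $\psi_i$ and the proposed statistic.

We first show that any two vectors $z^{(1)},z^{(2)}$ occur in a single model. Let $f_1$ be the product pmf that gives the symbols $0,1,2$ probabilities $1-2\epsilon,\epsilon,\epsilon$. Set

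$$f_0(x)=f_1(x)+\sum_{r=1}^2\sum_{U\ne\emptyset}(z^{(r)}_U-1)\,\epsilon^{|U|}\prod_{j\in U}\bigl(\mathbf 1\{x_j=r\}-\mathbf 1\{x_j=0\}\bigr)\prod_{j\notin U}\mathbf 1\{x_j=0\}.$$

Each added term sums to zero over $x$. If $x$ equals $r$ on $S\ne\emptyset$ and zero elsewhere, then $f_0(x)=\epsilon^{|S|}(z_S^{(r)}+O(\epsilon))$. Also $f_0(0)=1+O(\epsilon)$, and $f_0=f_1$ at all remaining points. So $f_0$ is a positive pmf for small $\epsilon$.

In the marginal $f_0(x_S)$ at $x_S=(r,\dots,r)$, the only surviving added term is the one with this $r$ and $U=S$. Hence $g(S)=z_S^{(r)}$ for all $S\neq\emptyset$ at $x=(r,\dots,r)$. By (6),

$$L(z^{(1)})>0>L(z^{(2)})\quad\Longrightarrow\quad G(z^{(1)})>G(z^{(2)}).\tag{8}$$

Every point of $\Pi=\{z>0:L(z)=0\}$ can be approached from either side. By (8) and continuity, $G$ is constant on $\Pi$.

For each $S$ and each $y>0$, some point of $\Pi$ has $z_S=y$. To find one, start with all other coordinates very small. If $L>0$, increase $z_{\{i\}}$ or $z_{\mathcal N}$, choosing one whose index is not $S$. If $L<0$, then $c_S<0$, and we increase $z_{\{j\}}$ for some $j\ne i$.

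At such a point define $a_U(\alpha)=G_U(z_U+\alpha/c_U)-G_U(z_U)$ for every $U$. For three distinct indices $S,U,W$ and small $\alpha,\alpha'$, constancy on $\Pi$ gives

$$a_S(\alpha)+a_U(\alpha')+a_W(-\alpha-\alpha')=0.$$

Setting each variable to zero in turn shows that $a_S=a_U$ near zero. It follows that $a_S(\alpha+\alpha')=a_S(\alpha)+a_S(\alpha')$ there, so by continuity $a_S$ is linear near zero.

Thus $G_S$ is locally affine at every $y>0$, and therefore affine. Since $a_S=a_U$, its slope is $ac_S$ with the same $a$ for all $S$. Hence $G=aL+b$, and (8) gives $a>0$. ∎

The logarithmic scale loses a great deal even for strongly correlated Gaussian sensors.

**Theorem III.4.** *Let $f_0$ be Gaussian with zero means, unit variances, and all correlations equal to $\rho$. Let attacked sensors report independent standard Gaussian readings. Then*

$$P_{e,v}=\frac12,\qquad \liminf_{N\to\infty}\,\liminf_{\rho\to1}P_{e,\phi}\ge\frac18,\qquad \lim_{\rho\to1}P_{e,\psi}=\frac1{2N}.$$

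*Proof.* The marginals agree, so $v(i)=0$ and $P_{e,v}=1/2$.

Since $p_\emptyset=p_{\{i\}}$ and $w_\emptyset=1/N$, every test has error at least $1/(2N)$. Consider the test that declares $i$ clean when another reading lies within $(1-\rho)^{1/4}$ of $x_i$. As $\rho\to1$, its error vanishes except when $i$ is clean and $R=\emptyset$. Theorem III.1 now gives the last claim.

Write the clean readings as $\sqrt\rho\,\theta+\sqrt{1-\rho}\,n_j$ and the attacked readings as $u_j$, where $\theta,n_j,u_j$ are independent standard Gaussians. With $J$ the all-ones matrix,

$$(1-\rho)\Sigma_{SS}^{-1}=I-\frac{\rho}{1-\rho+|S|\rho}J.$$

Therefore $2(1-\rho)v(S)\to\sum_{j\in S}(x_j-\bar x_S)^2$ locally uniformly in $x$, where $\bar x_S$ is the average over $S$. It follows that, almost surely,

$$2(1-\rho)\phi_i\to Y=\sum_{\emptyset\ne S\subseteq\mathcal N\setminus i}w_S\,\frac{|S|}{|S|+1}\,(x_i-\bar x_S)^2,$$

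where the clean readings now equal $\theta$.

Given $t$ and $\theta$, the readings other than $x_i$ are independent with mean $t\theta$, so $E(\bar x_S-t\theta)^2\le1/|S|$. Each size of $S$ has total weight $1/N$. The Cauchy–Schwarz inequality then gives $E|Y-(x_i-t\theta)^2|=O(N^{-1/2})$.

Let $\phi^{(0)}$ and $\phi^{(1)}$ be the values of $\phi_i$ with sensor $i$ clean and attacked, using the same other readings. If $\phi^{(0)}>\phi^{(1)}$, every threshold errs in at least one of the two cases. Hence $P_{e,\phi}\ge\frac12\Pr(\phi^{(0)}>\phi^{(1)})$. The iterated lower limit of this probability is at least

$$\Pr\bigl((1-t)^2\theta^2>(u_i-t\theta)^2\bigr)=\Pr\bigl(2t-1<u_i/\theta<1\bigr)=\int_0^1\Bigl(\frac14-\frac{\arctan(2t-1)}\pi\Bigr)dt=\frac14,$$

because $u_i/\theta$ is a standard Cauchy variable. ∎

### C. Which Attacks Are Covered

The proof of Theorem III.1 shows that, for any mechanism, the Shapley value of $T\mapsto-p_T(x)$ is optimum. In general, however, each value of that game depends on all the data. We next show that conditional attacks are exactly those for which it is built from subset classifiers. We also show that an attacker who wants to hide has reason to choose one.

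**Theorem III.5.**

1. *A mechanism with $p_\emptyset>0$ factors as $p_T(x)=c(x)\,u_T(x_T)$ if and only if it is conditional.*
2. *Let the alphabets be finite, and let the prior $\pi$ and a mechanism $(p_T)$ be strictly positive. Among all mechanisms with the same $f_0$ and the same overall data pmf $\bar p=\sum_T\pi(T)p_T$, exactly one minimizes the mutual information $I(T;x)$. It is conditional, with $f_1$ equal to its own all-attacked pmf.*

*Proof.* Equation (5) is such a factorization. Conversely, taking $T=\emptyset$ gives $c=f_1/u_\emptyset$. Integrating out $x_{T^c}$ then gives $f_0(x_T)=f_1(x_T)u_T(x_T)/u_\emptyset$, which yields (5).

For part 2, write $I(T;x)=H(\bar p)-\sum_T\pi(T)H(p_T)$, where $H$ is entropy. We must maximize the strictly concave function $\sum_T\pi(T)H(p_T)$ over a compact polytope, so there is a unique solution $(p_T^*)$. It is strictly positive, because the polytope contains a strictly positive point and $-y\ln y$ has infinite slope at zero.

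The remaining constraints are linear, so there are Lagrange multipliers with

$$-\pi(T)\bigl(1+\ln p_T^*(x)\bigr)=\lambda_T(x_T)+\pi(T)\nu(x).$$

Solving for $p_T^*$ gives the factorization in part 1. ∎

Fixing $\bar p$ fixes the distribution of everything computed from the data. Part 2 therefore says that, whatever effect the attacker wants on that distribution, the best-concealed way to obtain it is one against which $\psi$ is exactly optimum.

Next, suppose that nothing is known about the attack. Each sensor reports $n$ symbols from an alphabet $\mathcal X$ of size $Q\ge2$. Without an attack, the snapshots $y^1,\dots,y^n\in\mathcal X^N$ are independent with a known pmf $q_0>0$.

A memoryless attack gives independent snapshots with pmf $q(y)=q_0(y_T)K(y_{T^c}\mid y_T)$ for some conditional pmf $K$. This includes attacked sensors that collude and see all the true readings. Call $S$ *consistent* if $q$ and $q_0$ have the same marginal on $S$. To build the classifiers, choose

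$$f_1(x)=E_r\prod_{l=1}^nr(y^l),\tag{9}$$

where $r$ is uniformly distributed over all pmfs on $\mathcal X^N$. No attacked training data are needed.

**Theorem III.6.** *Let $\psi$ be computed from (9).*

1. *For every $n$, Theorem III.1 holds for performance averaged uniformly over all strategies $K$.*
2. *Fix $T$ and $K$. If every consistent $S\ne T$ has $|S|<|T|$, then*
$$\Pr\bigl(\{i:\psi_i>0\}=T^c\bigr)\to1\quad\text{as }n\to\infty.$$
*Otherwise, an attack on a different set of at most $|T^c|$ sensors produces the same data distribution, so no method can locate both attacks.*

*Proof.* Represent $r$ by normalized independent exponential variables, arranged in rows indexed by $y_T$. The normalized rows are independent and uniform, and they are independent of the row sums. So the conditional pmf $r(y_{T^c}\mid y_T)$ is a uniform strategy $K$, independent of the marginal $r(y_T)$. Hence

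$$f_1(x_{T^c}\mid x_T)=E_K\prod_lK(y^l_{T^c}\mid y^l_T).$$

The averaged attack therefore satisfies (4). All three performance measures are linear in the data distribution, which proves part 1.

For part 2, put $d=Q^{|S|}$ and $a=Q^{N-|S|}$. The marginal of $r$ on $S$ is Dirichlet with $d$ parameters equal to $a$. If $n_y$ counts the occurrences of $y\in\mathcal X^S$, then

$$f_1(x_S)=\frac{\Gamma(da)}{\Gamma(da+n)}\prod_y\frac{\Gamma(a+n_y)}{\Gamma(a)}.$$

Let $\hat D_S$ be the Kullback–Leibler divergence of the empirical pmf $n_y/n$ from the marginal of $q_0$ on $S$. Stirling's formula gives, uniformly in the counts,

$$\ln g(S)=-n\hat D_S+\bigl(da-\tfrac12\bigr)\ln(n+1)-\bigl(a-\tfrac12\bigr)\sum_y\ln(n_y+1)+O(1).$$

If $S$ is inconsistent, then $\ln g(S)/n$ converges to a negative constant. If $S$ is consistent, then $n\hat D_S$ is at most Pearson's statistic, whose mean is $d-1$, and each $n_y/n$ has a positive limit. In that case

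$$\ln g(S)=\tfrac12\bigl(Q^{|S|}-1\bigr)\ln n+O_P(1).$$

Under the stated condition, $g(S)/g(T)\to0$ in probability for every $S\ne T$. So $\psi_i/g(T)$ tends to $w_T>0$ for $i\notin T$, and to $-w_{T\setminus i}<0$ for $i\in T$.

If instead $S\ne T$ is consistent and $|S|\ge|T|$, attacking $S^c$ with the strategy $q(y_{S^c}\mid y_S)$ reproduces $q$. ∎

Independent Gaussian and uniform additive attacks, of the kinds simulated in [1], are generally not conditional when several sensors may be attacked. The test is still asymptotically optimum for them as their spread grows.

**Theorem III.7.** *Let $f_0>0$ be a pdf on $\mathbb R^N$ with finite first moments. Let each attacked sensor have $\sigma Z_j$ added to it, where the $Z_j$ are independent of each other and of the data. Assume their common pdf $\zeta$ has total variation $V<\infty$ and satisfies $\zeta\ge\kappa>0$ on some interval $[-b,b]$, $b>0$. Compute $\psi$ from the true all-attacked pdf $f_1$. Then the ratio of $P_{e,\psi}$ to the minimum error over all tests tends to one as $\sigma\to\infty$.*

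*Proof.* Let $p_T$ be the true mechanism and $p'_T$ the conditional mechanism (4). Let $p''_T=f_0(x_T)\prod_{j\notin T}\zeta_\sigma(x_j)$, where $\zeta_\sigma$ is the pdf of $\sigma Z_j$.

Under both $p_T$ and $p'_T$, given $x_T$, the attacked readings have the form $Y_{T^c}+\sigma Z_{T^c}$ with independent summands. Here $Y\sim f_0$ is conditioned on $Y_T=x_T$ in the first case and on $Y_T+\sigma Z_T=x_T$ in the second. Shifting $\zeta_\sigma$ by $y$ changes it by at most $V|y|/\sigma$ in $L^1$. So, given $x_T$, the $L^1$ distance to $p''_T$ is at most $V/\sigma$ times the conditional mean of $\|Y\|_1$. Averaging gives $\|p_T-p_T''\|_1=O(1/\sigma)$.

For $p_T'$ and $\|x_T\|_\infty\le b\sigma/2$, Bayes' rule bounds that conditional mean by

$$\frac{(\sup\zeta)^{|T|}\,E\|Y\|_1}{\kappa^{|T|}\Pr(\|Y\|_\infty\le b\sigma/2)}=O(1).$$

The remaining $x_T$ have probability $O(1/\sigma)$ by Markov's inequality. Hence $\|p'_T-p''_T\|_1=O(1/\sigma)$ as well. Since $\psi$ is optimum under $p'$, its excess error under $p$ is $O(1/\sigma)$.

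The minimum error under $p$ is at least

$$\frac1{2N}\int\min(p_\emptyset,p_{\{i\}})\ge\frac1{2N\sigma}\int_{-b\sigma}^{b\sigma}\min\bigl(\kappa,\sigma f_0(x_i)\bigr)\,dx_i-O(1/\sigma).$$

The last integral tends to infinity by monotone convergence. The excess is therefore negligible relative to the minimum. ∎

### D. The Number of Classifiers Required

This subsection concerns replacement attacks with arbitrary $f_0$. Choose a uniformly random set $B$ of $m$ sensors containing $i$. Let $P_e(m)$ be the error of the test $\psi_i>0$ computed as if $B$ were the whole network. This test uses $2^m-1$ classifiers, each with at most $m$ inputs, and $P_e(1)=P_{e,v}$.

**Theorem III.8.** *For every replacement model and $1\le m\le N$,*

$$P_{e,\psi}\le P_e(m)\le\frac Nm\,P_{e,\psi}.$$

*In particular, $P_{e,\psi}\le P_{e,v}\le NP_{e,\psi}$.*

*Proof.* The lower bound is Theorem III.1. The data on $B$ again follow a replacement model, and by (2), $R\cap B$ has the prior of Assumption 3 for $m$ sensors. So the test computed on $B$ is optimum among all tests that use only $x_B$.

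One such test replaces every reading outside $B$ by a fresh draw from $f_1$, and then applies the full test. The full test now faces a replacement attack whose set of other clean sensors is $R\cap B$. Averaged over $B$,

$$\Pr(R\cap B=S)=\frac{\mathbf 1\{|S|<m\}}{m\binom{N-1}{|S|}}\le\frac Nm\,w_S.$$

Its error is therefore at most $(N/m)P_{e,\psi}$. ∎

This simple scheme is nearly the best possible. By a *procedure* we mean a test for sensor $i$ that sees the data only by requesting values $v(U)$. It may know $f_0$ and $f_1$, randomize, choose its requests adaptively, and use unlimited computation.

**Theorem III.9.** *Each of the following holds in some replacement model, which may depend on the stated parameters.*

1. *For $1\le m<N$ and $\eta>0$, every procedure restricted to $|U|\le m$ has error at least $(N/m-\eta)P_{e,\psi}$.*
2. *For $1\le m<N$, every procedure making at most $2^m$ requests, of any size, has error at least $\frac{N}{2m+6}P_{e,\psi}$.*
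3. *For $N\ge3$ and $0<\Delta\le1/2$, every procedure making at most $2^{(1-H_2(\Delta))N}/N^2$ requests has error at least $P_{e,\psi}+\Delta/2-2/N$. Here $H_2$ is the binary entropy in bits.*

*Proof.* Fix $1\le d<N$ and a large prime $Q\ge N$, and put $\epsilon=2^N/Q$. Let the clean readings be the values at $1,\dots,N$ of a uniformly random polynomial of degree less than $d$ over $\mathbb F_Q$. Let $f_1$ be uniform.

Any $d$ clean readings are independent and uniform, so $v(U)=0$ for $|U|\le d$. For $|U|>d$, the value $v(U)$ is finite if $x_U$ fits such a polynomial, and $+\infty$ otherwise. If such a $U$ contains an attacked sensor, it fits with probability at most $1/Q$. Outside an exceptional event of probability at most $\epsilon$, therefore,

$$v(U)<\infty\iff U\subseteq T\qquad\text{for all }|U|>d.$$

Consider the test that declares $i$ clean when it belongs to a fitting set of size $d+1$. Outside the exceptional event, it errs only if $i$ is clean and $|R|<d$. Also $p_S=p_{S\cup i}$ whenever $|S|<d$. Thus

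$$\frac d{2N}\le P_{e,\psi}\le\frac d{2N}+\epsilon.\tag{10}$$

For part 1, take $d=m$. Every permitted request returns zero, so the error is $1/2$. The claim follows from (10) for large $Q$.

Now consider a procedure making at most $M$ requests, and fix its random choices. Run it with the answer $0$ for $|U|\le d$ and $+\infty$ otherwise. This determines a decision and a list of at most $M$ requested sets $U_l$ with $|U_l|>d$. Let $\mathcal E$ be the event that $R$ contains none of the sets $U_l\setminus i$, each of which has at least $d$ elements.

On $\mathcal E$, outside the exceptional event, the actual run gives that same decision. The status of sensor $i$ is a fair coin independent of $\mathcal E$. The error is therefore at least

$$\tfrac12\Pr(\mathcal E)-\epsilon.\tag{11}$$

The bounds below hold for every fixed outcome of the random choices, and hence also on average.

For part 2, take $M=2^m$ and $d=\lceil m\ln2\rceil\le m$. Conditioning on $t$ and using the union bound gives

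$$\Pr(\mathcal E)\ge\int_0^{M^{-1/d}}(1-Mt^d)\,dt=\frac d{d+1}M^{-1/d}\ge\frac d{e(d+1)}.$$

By (10) and (11), the ratio of the error to $P_{e,\psi}$ has a lower bound that tends to $N/(e(d+1))$ as $Q\to\infty$. Since $e(d+1)<e(m\ln2+2)<2m+6$, the claim follows.

For part 3, take $d=\lfloor(N-1)/2\rfloor$, so that $\binom{N-1}d\ge2^{N-1}/N$. For $s\le d+\Delta N$ we have $\binom sd\le2^{H_2(\Delta)N}$, since $\binom sd$ is zero for $s<d$ and is at most $\binom N{s-d}$ otherwise. Hence

$$\Pr\bigl(\mathcal E^c\bigm||R|=s\bigr)\le M\binom sd\Big/\binom{N-1}d\le\frac2N.$$

There are at least $d+\Delta N$ such values of $s$, all less than $N$. By (11), the error is at least $d/(2N)+\Delta/2-1/N-\epsilon$. Choose $\epsilon\le1/(2N)$ and use (10). ∎

Part 1 shows that the factor $N/m$ is exact for classifiers with at most $m$ inputs. Part 3 shows that $2^{N-o(N)}$ evaluations are necessary to guarantee a vanishing excess error. The exponential cost of the Shapley sum thus belongs to optimum localization from subset classifiers, and no sampling or adaptive scheme removes it in general.

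## IV. Numerical Results

Table I evaluates the formulas for the network in Theorem III.9, with $N=1000$ and $Q\to\infty$. No simulation is involved. The entries $P_{e,\psi}=d/(2N)$ and $P_e(m)=d/(2m)$ follow from (10). The lower bound is $\frac d{2(d+1)}2^{-m/d}$, rounded down.

**Table I.** Probability of error for a given budget of classifier evaluations.

| Budget $2^m$ | $d$ | $P_{e,v}$ | $P_e(m)$ | Lower bound for this budget | $P_{e,\psi}$ |
|---|---|---|---|---|---|
| $2^{10}$ | 7 | 0.5 | 0.35 | 0.162 | 0.0035 |
| $2^{20}$ | 14 | 0.5 | 0.35 | 0.173 | 0.0070 |
| $2^{40}$ | 28 | 0.5 | 0.35 | 0.179 | 0.0140 |

In the last network, the single-sensor test is no better than guessing. A trillion adaptively chosen evaluations still leave an error above 17%, while the full Shapley test errs 1.4% of the time.

## V. Conclusion

Applied to $1-e^{-v(S)}$, the Shapley value gives the optimum test and the optimum ranking against conditional attacks, for any number of arbitrarily dependent sensors. Optimality of the test determines both the weights and the scale, and the logarithmic version can be far worse. With suitable classifiers, the same rule locates every identifiable memoryless attack on quantized sensors and is asymptotically optimum for strong independent additive attacks.

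Two limits should be noted. Exact optimality is proved only for conditional attacks. The lower bounds concern procedures that see the data through the classifiers, so they do not rule out fast algorithms for structured networks. One quantitative question also remains open. For excess error $\eta<1/4$ under replacement attacks, Theorems III.8 and III.9 place the required number of evaluations between $2^{(1-H_2(2\eta)-o(1))N}$ and $2^{(1-2\eta)N+1}$, and we have not determined the exact exponent.
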